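# A short convergence proof for sequential Monte Carlo optimization with bounded likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter can be used as a global optimizer by returning the sampled path of highest posterior density. Míguez, Crisan and Djurić proved that this density converges almost surely to the global maximum, provided that the likelihoods are bounded and the posterior density attains its maximum and is continuous there. We give a short, self-contained proof of their theorem. It needs no law of large numbers, no moment or concentration inequality and no convergence of the normalizing sums. A single induction, based on $1-u\le e^{-u}\le 1-u/2$ for $0\le u\le 1$, bounds the probability that all the particles miss a given set. Limit points of the output are maximizers exactly when the density is upper semicontinuous at them. The original proof uses this condition tacitly, and we show that it cannot be dropped. The same bound also divides the exponent in the original sample size estimate by four.

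**Keywords**

Global optimization; MAP estimation; sequential Monte Carlo; generating functionals; almost sure convergence.

**AMS (MSC2020)**

65C35, 65C05, 65K10.

## 1 Introduction

Stochastic methods for global optimization generate random candidates and keep the best one. Their convergence usually comes down to showing that the candidates cannot keep missing a neighborhood of the optimum [11]. For independent candidates this is immediate, because the probability of $N$ misses is an $N$-th power.

Sequential Monte Carlo methods generate candidates that interact. When a cost function has a suitable recursive structure, its minimizers are the maximum *a posteriori* (MAP) paths of a state-space model, and the sequential importance resampling (SIR) algorithm [5] supplies a random grid on which to look for them. Míguez, Crisan and Djurić [7] (see [8] for the journal version) analyzed a direct search over the sampled paths and the Viterbi search of Godsill, Doucet and West [4]. They assume bounded likelihoods and continuity of the posterior density at its maximizers. Their main result, [7, Theorem 1], says that the density of the best sampled path converges almost surely to the maximum. To prove it, they first derive $L_p$ error bounds for the particle approximation of integrals on the path space.

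In this paper we prove the theorem without approximating any integral. Under the same assumptions, we show directly that

$$
\mathsf{Pr}\{\text{none of the } N \text{ sampled paths lies in } A\}\le\big(1-\kappa\,\mathsf{Pr}\{X_{0:T}\in A\mid y_{1:T}\}\big)^N
$$

for an explicit constant $\kappa>0$. The proof then ends as it does for independent candidates. The particles interact only through the sum that normalizes their weights, and an optimizer only needs the weights to be bounded *below*. We can therefore replace this random sum by its deterministic upper bound.

The theorem in [7] also asserts that limit points of the output are maximizers. Its proof uses continuity of the density at the limit point, which the listed assumptions do not supply. We prove this assertion under the exact condition it needs, upper semicontinuity at that point, and give a counterexample without it.

The closest earlier results are of two kinds. Strong laws of large numbers for particle filters [1, 10] give another route to the theorem. Exponential bounds on the extinction probability of a particle system [2, Section 7.4.1] are closer still, since missing $A$ amounts to extinction under an additional indicator weight. Thus the exponential decay in $N$ is known, and our contribution is the short argument with its explicit bound. Its ingredients are classical too: generating functionals come from the theory of branching processes [6], and comparing multinomial with Poisson offspring is standard in population genetics. Remark 1 compares the proofs.

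Section 2 fixes the notation and Section 3 states the problem. Section 4 describes and analyzes the algorithms, and Section 5 is a summary. The only lemma is proved in the Appendix.

## 2 Notation

A path is written $x_{0:t}=(x_0,\dots,x_t)\in(\mathbb R^{d_x})^{t+1}$. As in [7], the letter $\pi$ denotes probability density functions (pdf's), which are distinguished by their arguments. All sets and functions are Borel. We write $I_A$ for the indicator of $A$ and $(f,\gamma)=\int f(x)\gamma(x)\,dx$.

## 3 Problem statement

Fix a horizon $T$ and observations $y_{1:T}$. A state-space model consists of a prior pdf $\pi(x_0)$, transition pdf's $\pi(x_t|x_{0:t-1})$ and likelihoods $g_t(x_{0:t})=\pi(y_t|x_{0:t},y_{1:t-1})$. Its unnormalized posterior densities are

$$
\gamma_0(x_0)=\pi(x_0),\qquad \gamma_t(x_{0:t})=g_t(x_{0:t})\,\pi(x_t|x_{0:t-1})\,\gamma_{t-1}(x_{0:t-1}). \tag{1}
$$

The posterior pdf is $\pi_{0:T}=\gamma_T/Z$, where $Z=(1,\gamma_T)$. We wish to approximate

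$$
M=\max_{x_{0:T}}\pi_{0:T}(x_{0:T})\qquad\text{and}\qquad \mathsf X_T^\pi=\{x_{0:T}:\pi_{0:T}(x_{0:T})=M\}.
$$

The model is *matched* to a cost function [7, Definition 1] if $\mathsf X_T^\pi$ is the set of global minimizers of that cost. In that case, the MAP paths below are the solutions of the minimization problem.

## 4 Algorithms

### 4.1 Sequential importance resampling

The SIR algorithm with $N$ particles runs as follows.

- *Initialization.* Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi(x_0)$.
- *Recursive step.* For $t=1,\dots,T$:

  i. Independently for each $n$, draw $\bar x_t^{(n)}$ from $\pi(x_t|x_{0:t-1}^{(n)})$, and put $\bar x_{0:t}^{(n)}=(x_{0:t-1}^{(n)},\bar x_t^{(n)})$.

  ii. Compute the weights $w_t^{(n)}=g_t(\bar x_{0:t}^{(n)})\big/\sum_{m=1}^N g_t(\bar x_{0:t}^{(m)})$.

  iii. Draw $x_{0:t}^{(1)},\dots,x_{0:t}^{(N)}$ independently, each equal to $\bar x_{0:t}^{(m)}$ with probability $w_t^{(m)}$.

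If the sum in step ii is zero, we use uniform weights. All the final paths then have posterior density zero, so this convention only labels the run as a failure. The runs for different $N$ are defined on one probability space, with any dependence between them.

### 4.2 MAP estimation algorithms

*Algorithm 1* returns a maximizer $\hat x_{0:T}^N$ of $\pi_{0:T}$ over the grid $\Omega_{0:T}^N=\{x_{0:T}^{(n)}\}_{n=1}^N$. To be definite, ties go to the smallest index.

*Algorithm 2* returns a maximizer $\bar x_{0:T}^N$ of $\pi_{0:T}$ over the product grid

$$
\bar\Omega_{0:T}^N=\{x_0^{(n)}\}_{n=1}^N\times\{\bar x_1^{(n)}\}_{n=1}^N\times\dots\times\{\bar x_T^{(n)}\}_{n=1}^N .
$$

For a hidden Markov model, the Viterbi algorithm computes this maximizer [4]. Since resampling only copies paths, $\Omega_{0:T}^N\subset\bar\Omega_{0:T}^N$.

### 4.3 Convergence analysis

We make the following assumptions, all of which hold in the setting of [7, Section 6.3].

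- The observations are fixed and the posterior is well defined, that is, $Z>0$.
- There is a constant $0<G<\infty$ such that $g_t\le G$ for $t=1,\dots,T$.
- The pdf $\pi_{0:T}$ has a maximizer $\hat x_{0:T}$ at which it is continuous.

The whole analysis rests on one inequality.

**Lemma 1** *For every $N\ge1$, every $0\le t\le T$ and every $f:(\mathbb R^{d_x})^{t+1}\to[0,1]$,*

$$
E\left[\prod_{n=1}^N\big(1-f(x_{0:t}^{(n)})\big)\right]\le\left(1-\frac{(f,\gamma_t)}{(2G)^t}\right)^N. \tag{2}
$$

The proof is in the Appendix. With $t=T$, $f=I_A$ and $\kappa=Z/(2G)^T>0$, the lemma reads

$$
\mathsf{Pr}\{\Omega_{0:T}^N\cap A=\emptyset\}\le\big(1-\kappa\,(I_A,\pi_{0:T})\big)^N. \tag{3}
$$

**Theorem 1** *Under the three assumptions above, the output of Algorithm 1 satisfies, almost surely,*

$$
\lim_{N\to\infty}\pi_{0:T}(\hat x_{0:T}^N)=M. \tag{4}
$$

*On this event, the limit of a convergent subsequence of $\hat x_{0:T}^N$ belongs to $\mathsf X_T^\pi$ if and only if $\pi_{0:T}$ is upper semicontinuous at that limit. In particular, all such limits belong to $\mathsf X_T^\pi$ when $\pi_{0:T}$ is continuous.*

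**Proof:** For an integer $k\ge1$, let $A_k=\{\pi_{0:T}>M-1/k\}$. Continuity at $\hat x_{0:T}$ and $M>0$ give $(I_{A_k},\pi_{0:T})>0$. By (3), the probabilities that $\Omega_{0:T}^N$ misses $A_k$ are summable in $N$. By the Borel–Cantelli lemma, almost surely $\Omega_{0:T}^N$ meets $A_k$ for all large $N$, and then $M-1/k<\pi_{0:T}(\hat x_{0:T}^N)\le M$. Intersecting these events over $k$ proves (4).

Suppose that $\hat x_{0:T}^{N_i}\to z$. If $\pi_{0:T}$ is upper semicontinuous at $z$, then $\pi_{0:T}(z)\ge\lim_i\pi_{0:T}(\hat x_{0:T}^{N_i})=M$. Conversely, any function is upper semicontinuous at a global maximizer. □

**Remark 1** The proof in [7] carries two-sided $L_p$ errors through the three steps of the algorithm. It applies a moment inequality for conditionally independent sums at steps i and iii, decomposes the error of a random ratio at step ii, and finally turns the $L_4$ bound into a strong law.

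The shortest alternative we know proves the strong law directly by induction, in the manner of [1, 10]. It still needs a fourth-moment or Hoeffding bound and a Borel–Cantelli argument at each time step, followed by the convergence of the ratio and the eventual positivity of its denominator. Quoting the extinction estimates of [2] moves the work into their proofs. The propagation of chaos argument of [9] gives convergence in probability, as explained in [7, Remark 3].

Here, the one-line estimate (6) in the Appendix replaces both the deviation inequalities and the analysis of the ratio, and it covers vanishing likelihoods as well. In exchange, Lemma 1 does not establish the convergence of particle averages, which the theorem does not require.

**Corollary 1** *Under the same assumptions, Theorem 1 holds for the output $\bar x_{0:T}^N$ of Algorithm 2.*

**Proof:** The inclusion of the grids gives $\pi_{0:T}(\hat x_{0:T}^N)\le\pi_{0:T}(\bar x_{0:T}^N)\le M$, so (4) carries over. The argument for limit points used only (4). □

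The next example shows that continuity at the maximizers alone does not imply the assertion about limit points. It plays no part in the proofs.

**Example 1** *A limit point that is not a maximizer.*

Take $d_x=1$ and constant positive likelihoods. Let $X_1,\dots,X_T$ be standard Gaussian, independent of each other and of $X_0$, and let

$$
\pi(x_0)=\tfrac23(1-|x_0|)\,I_{[-1,1]}(x_0)+\tfrac23(x_0-2)\,I_{[2,3)}(x_0).
$$

The posterior equals the prior. Its only maximizer is the origin, and it is Lipschitz near that point.

The variable $\frac32\pi(X_0)$ has density $2v$ on $[0,1]$, whether we condition on $X_0\in[-1,1]$ or on $X_0\in[2,3)$. Hence the indicators $I_{[2,3)}(x_0^{(n)})$ are independent of the values $\pi(x_0^{(n)})$, the Gaussian draws and the resampling indices, taken together. These latter variables determine which initial particle is the ancestor of $\hat x_{0:T}^N$. So, for every $N$, the output starts in $[2,3)$ with probability $1/3$.

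It follows that, with probability at least $1/3$, this happens for infinitely many $N$. By (4), the corresponding subsequence converges to $(3,0,\dots,0)$, where the posterior pdf is zero.

Applying (3) to shrinking balls gives the sample size estimate of [7, Theorem 2], with its exponent $4d_x(T+1)/(1-\epsilon)$ divided by four.

**Theorem 2** *Under the same assumptions, let $D=d_x(T+1)$ and $0<\epsilon<1$. There is an almost surely finite random variable $c$ such that, for every $k\ge1$ and every $N>c\,k^{D/(1-\epsilon)}$, both $\Omega_{0:T}^N$ and $\bar\Omega_{0:T}^N$ contain a point at distance less than $1/k$ from $\hat x_{0:T}$.*

**Proof:** Let $B_N$ be the open ball of radius $r_N=N^{-(1-\epsilon)/D}$ about $\hat x_{0:T}$, and let $v_D$ be the volume of the unit ball. For large $N$ we have $\pi_{0:T}\ge M/2$ on $B_N$, so (3) gives

$$
\mathsf{Pr}\{\Omega_{0:T}^N\cap B_N=\emptyset\}\le\exp\left\{-\tfrac12\kappa Mv_DN^{\epsilon}\right\}.
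$$

This is summable, so there is an almost surely finite $c\ge1$ such that $\Omega_{0:T}^N$ meets $B_N$ for all $N>c$. If $N>c\,k^{D/(1-\epsilon)}$, then $N>c$ and $r_N<1/k$. The point obtained also lies in $\bar\Omega_{0:T}^N$. □

## 5 Summary

With bounded likelihoods, the SIR algorithm hits a set with at least the probability that one of $N$ independent trials succeeds, when each has success probability $\kappa$ times the posterior mass of the set. If the posterior pdf is continuous at a maximizer, the Borel–Cantelli lemma then gives the almost sure convergence of the densities attained by both algorithms, as well as the sample size estimate. Limit points of the outputs are MAP paths precisely when the pdf is upper semicontinuous at them.

## A Proof of Lemma 1

We use the inequalities

$$
1-u\le e^{-u}\le1-u/2,\qquad 0\le u\le1. \tag{5}
$$

The second follows from convexity and $e^{-1}<1/2$.

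For $t=0$, (2) is an equality by independence. Let $t\ge1$, assume (2) at time $t-1$, and put $h=fg_t/(2G)$, so that $0\le 2h\le1$.

The sum that normalizes the weights is at most $NG$, so $Nw_t^{(n)}f(\bar x_{0:t}^{(n)})\ge2h(\bar x_{0:t}^{(n)})$. This also holds when the sum is zero, since the right side then vanishes. Given the history $\bar{\mathcal G}_t$ up to step ii at time $t$, the draws of step iii are independent and identically distributed. Hence, by (5),

$$
E\left[\prod_{n}\big(1-f(x_{0:t}^{(n)})\big)\,\middle|\,\bar{\mathcal G}_t\right]
=\Big(1-\sum_{n}w_t^{(n)}f(\bar x_{0:t}^{(n)})\Big)^N
\le\prod_{n}e^{-2h(\bar x_{0:t}^{(n)})}
\le\prod_{n}\big(1-h(\bar x_{0:t}^{(n)})\big). \tag{6}
$$

Given the particles at time $t-1$, the draws of step i are independent. The last product therefore has conditional expectation $\prod_n\big(1-\bar h(x_{0:t-1}^{(n)})\big)$, where

$$
\bar h(x_{0:t-1})=\int h(x_{0:t})\,\pi(x_t|x_{0:t-1})\,dx_t\in[0,1].
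$$

By (1), $(\bar h,\gamma_{t-1})=(f,\gamma_t)/(2G)$. Taking expectations in (6) and applying the induction hypothesis to $\bar h$ gives (2). □
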